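# Value Flow Does Not Survive Greedy Action Selection: Tight Compounding Bounds for Q-based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Q-DM (Xu et al., 2026a) is a non-adversarial imitation learning method that inherits the linear horizon dependence of adversarial imitation learning. Its success has been attributed to value flow, which is said to give expert actions the highest Q-values beyond the demonstrations. We show that the guarantee does not extend to the actions with the highest Q-values. With $S$ states per step, horizon $H$ and $N$ demonstrations, the greedy policy of the exact Dual Q-DM solution has worst-case imitation gap $\Theta(\min\{H,H^2\sqrt{S/N}\})$ at the best training temperature. This is worse than behavioral cloning, and the lower bound holds with two actions and a uniquely optimal expert. We also determine how much the softmax policy can be sharpened. For $N\ge SH^2$, the linear guarantee survives multiplying the logits by $\beta\ge1$ if and only if $\beta-1=O(1/(H\log(N/S)))$. A better value function does not remove compounding: for $S\ge H$, no policy that is greedy in successor values at undemonstrated states matches the expert's occupancy at a better worst-case rate than behavioral cloning. Finally, we give a counterexample to the claim that value flow identifies expert actions in transition-discriminative MDPs.

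## 1 Introduction

Behavioral cloning (BC) suffers from compounding errors: its worst-case imitation gap is of order $\min\{H,SH^2/N\}$ (Ross and Bagnell, 2010; Rajaraman et al., 2020). Adversarial imitation learning (AIL) matches state-action distributions instead (Ho and Ermon, 2016). With the total variation distance and known transitions, it achieves $O(H\sqrt{S/N})$ (Xu et al., 2026b).

Xu et al. (2026a) showed that the adversary can be removed. Their method, Dual Q-DM, maximizes a single objective over Q-functions under Bellman constraints, and the softmax policy of its solution is the entropy-regularized AIL policy. They explain its success by *value flow*: the constraints carry values from demonstrated states to undemonstrated ones, where the expert action then ranks first.

The guarantee and the explanation concern different policies. The equivalence with AIL is about the softmax policy at the training temperature. The explanation, formalized in their Proposition 1 and illustrated in their Figure 1, is about the greedy policy. The difference also matters in practice, since maximum entropy agents are commonly evaluated with their action noise removed (Haarnoja et al., 2018).

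> **Question.** Does value flow prevent compounding errors by ranking actions correctly? How far can the learned policy be sharpened before its guarantee is lost?

**Table 1.** Worst-case imitation gaps for a deterministic expert, with the training temperature tuned.

| Policy | Imitation gap | At $N=SH^{3/2}$ |
|---|---|---|
| BC | $\Theta(\min\{H,SH^2/N\})$ | $\Theta(H^{1/2})$ |
| Dual Q-DM, softmax | $O(H\sqrt{S/N})$ | $O(H^{1/4})$ |
| Dual Q-DM, greedy (this paper) | $\Theta(\min\{H,H^2\sqrt{S/N}\})$ | $\Theta(H)$ |

### 1.1 Our Contribution

We first determine the worst-case gap of the greedy policy (Theorems 1 and 2, Corollary 1). It combines the horizon dependence of BC with the slower statistical rate of AIL. In particular, it loses a constant fraction of the return when $SH\ll N\le SH^2$, although BC and the softmax policy are both nearly optimal there.

We then locate the threshold at which sharpening starts to hurt (Theorem 3). For $N\ge SH^2$, the upper and lower bounds match up to constants, including the logarithmic factor. Since Dual Q-DM and entropy-regularized total variation AIL have the same policy, these results apply to both.

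Finally, we ask whether a correct ranking can be obtained in another way. Theorem 4 gives a lower bound that holds for all value functions simultaneously. Proposition 2 shows that the ranking can be wrong even in transition-discriminative MDPs, so Proposition 1 of Xu et al. (2026a) does not hold as stated. Their equivalence theorem is unaffected.

## 2 Preliminaries

**Markov Decision Process.** An MDP has $H$ disjoint layers of at most $S$ states each, $A\ge2$ actions, transitions $P$, initial distribution $\rho$ and true reward $r^\star\in[0,1]$. Every state is reachable under some policy. We write $V^\pi$ for the expected return of $\pi$ and $d_h^\pi$ for its state-action distribution at step $h$.

**Imitation Learning.** The learner knows $P$ and $\rho$. It observes $N$ independent trajectories of a deterministic expert $\pi^{\rm E}$, with empirical distributions $\hat d_h$. The imitation gap of $\pi$ is $V^{\pi^{\rm E}}-V^\pi$. Its supremum over rewards is the *occupancy gap*
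$$\Gamma(\pi)=\sum_{h=1}^H D_{\rm TV}(d_h^\pi,d_h^{\pi^{\rm E}})\ \ge\ |V^{\pi^{\rm E}}-V^\pi|.$$
Throughout, $\varepsilon=\sqrt{S/N}$. The letters $c,C$ denote sufficiently small and sufficiently large absolute constants, and $\gtrsim$ hides an absolute constant.

**Dual Q-DM.** Fix a training temperature $\alpha>0$. For a Q-function define
$$V(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha},\qquad r(s,a)=Q(s,a)-\mathbb E[V(s')\mid s,a],$$
with $V=0$ after step $H$. Dual Q-DM solves
$$\max_Q\ \langle\hat d,r\rangle-\mathbb E_{s_1\sim\rho}V(s_1)\quad\text{subject to}\quad 0\le r\le1. \tag{1}$$
Xu et al. (2026a) use $\alpha=1$ by default. Rescaling the width of the constraint is equivalent to rescaling $\alpha$. From now on $Q$ is any exact solution of (1), with associated $V$ and $r$.

**Action Selection.** For $\beta\in[1,\infty)$, let $\pi_\beta(a|s)\propto e^{\beta Q(s,a)/\alpha}$. The softmax policy is $\pi_1$, and $d$ denotes its occupancy. Let $\pi_\infty$ be any greedy policy for $Q$, with arbitrary tie-breaking. We measure the amount of sharpening by
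$$\varphi_\beta=\min\{1,(\beta-1)\log(A/\varepsilon)\}.$$

## 3 Revisiting Action Selection in Dual Q-DM

### 3.1 The Greedy Policy Is Worse than Behavioral Cloning

Our main lower bound covers every value of $\beta$, with the convention $1/\infty=0$.

**Theorem 1.** *Let $\beta\in[1,\infty]$, $S\ge10$, $H\ge C$ and $N\ge CSH^{2/\beta}$. There is a two-action MDP, whose unique optimal policy is the expert, such that for every $0<\alpha\le\min\{1,H/(20\log N)\}$,*
$$\mathbb E\big[V^{\pi^{\rm E}}-V^{\pi_\beta}\big]\ \ge\ c\,H^{1-1/\beta}\min\{1,H\varepsilon\}.$$
*The bound also holds if $\alpha$ is chosen in this range after seeing the demonstrations.*

The proof is in Appendix B.1. At temperatures of one or more, the greedy policy is not even consistent as $N\to\infty$.

**Proposition 1.** *For every $H\ge5$ there is an MDP with two actions, at most two states per layer and a uniquely optimal expert such that, for all $\alpha\ge1$ and all $N\ge1$,*
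$$\mathbb E\big[V^{\pi^{\rm E}}-V^{\pi_\infty}\big]\ge\lfloor H/5\rfloor/1000.$$

The proof is in Appendix B.2. At small temperatures we have the following upper bound, proved in Appendix B.3.

**Theorem 2.** *Let $N\ge9S$ and $\alpha\le1/(2\log(AN))$. In every MDP and for every $\beta\in[1,\infty]$,*
$$\mathbb E\,\Gamma(\pi_\beta)\le3H\varepsilon+6H^2\varepsilon\,\varphi_\beta.$$

Taking $\beta=\infty$ in these results gives the exact rate.

**Corollary 1.** *Let $A=2$, $S\ge10$, $N\ge CS$ and $H\ge C\log N$. Then*
$$\inf_{\alpha>0}\ \sup_{\text{instances}}\ \mathbb E\big[V^{\pi^{\rm E}}-V^{\pi_\infty}\big]=\Theta\Big(\min\Big\{H,\ H^2\sqrt{S/N}\Big\}\Big).$$
*The rate is the same if the supremum is restricted to uniquely optimal experts.*

**Remark 1.** To guarantee a gap of $\delta H$, the softmax policy uses $O(S/\delta^2)$ demonstrations and BC uses $O(SH/\delta)$. The rate of the greedy policy corresponds to $SH^2/\delta^2$.

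**Remark 2.** Determinism itself is harmless in expectation. Draw one action from $\pi_1(\cdot|s)$ independently at each state and fix it. A trajectory visits each layer once, so the resulting deterministic policy has expected return $V^{\pi_1}$. The loss in Corollary 1 comes from choosing the most likely action.

### 3.2 How Much Sharpening Is Tolerated

By Theorem 1, every fixed $\beta>1$ gives superlinear growth in $H$ for large $N$, even with an optimal expert. We do not claim that the exponent $2-1/\beta$ is tight for such experts when $1<\beta<\infty$. For general deterministic experts, the next result is tight when $N\ge SH^2$.

**Theorem 3.** *Let $A=2$, $S\ge10$ and $\beta\in(1,\infty]$, and suppose $\varphi_\beta\min\{H,1/\varepsilon\}\ge C$. There is an instance such that, with probability at least $1/2$, for all $0<\alpha\le\min\{1,H/(20\log N)\}$,*
$$V^{\pi^{\rm E}}-V^{\pi_\beta}\ \ge\ c\,\varphi_\beta\min\{H,H^2\varepsilon\}.$$

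The proof is in Appendix B.4.

**Remark 3.** Take $A=2$, $S\ge10$, $N\ge SH^2$ and $\alpha$ as in Theorem 2. The worst-case value of $\mathbb E|V^{\pi^{\rm E}}-V^{\pi_\beta}|$ is $\Theta(H^2\varepsilon\varphi_\beta)$ when $H\varphi_\beta\ge C$, and $O(H\varepsilon)$ otherwise. Hence, as $H$ grows, the $O(H\varepsilon)$ guarantee holds exactly when $\beta-1=O(1/(H\log(N/S)))$.

## 4 What Value Flow Provides

### 4.1 Correction Through Minority Actions

Theorems 1 and 3 use one family of MDPs, defined in Appendix A. It has a main side and a smaller second side, and the expert never changes sides. The proofs have three steps.

**Step I: Sampling noise creates an inflow.** On the main side, some states are overrepresented in the data and others are underrepresented. Dual Q-DM fits this noise by taking non-expert actions at states of total probability $\Theta(\varepsilon)$. These actions have the highest Q-values. As a side effect, they move mass to the second side.

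**Step II: Value flow cancels the inflow.** The second side contains gates at which a non-expert action returns to the main side. The learned values adjust so that the outflow through the gates offsets the inflow. The accumulated imbalance stays $O(\varepsilon)$ at all times. Only a small fraction of the mass at a gate has to leave, so the correcting action always has the lower Q-value.

**Step III: Sharpening removes the correction.** Increasing $\beta$ preserves the majority actions of Step I and suppresses the minority actions of Step II. Under the greedy policy, the second side gains mass at rate $\Theta(\varepsilon)$ and never releases it.

> **Takeaway.** Value flow can control compounding errors by balancing one non-expert action against another. The balance is stored in the softmax probabilities, and the ranking of actions does not preserve it.

### 4.2 No Value Function Repairs the Greedy Policy

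One might copy the expert at demonstrated states and use better values elsewhere. The following class includes such methods.

**Definition 1.** A policy is *flow-greedy* if there is a function $U$ on states such that, at every undemonstrated state $s$, the policy maximizes $a\mapsto\mathbb E[U(s')\mid s,a]$. Ties are broken by one rule at all these states, either uniformly or by a fixed order on actions. The policy is arbitrary at demonstrated states.

With such tie-breaking, the greedy policy of any Q-function whose induced reward vanishes off the demonstrations is flow-greedy. This covers Dual Q-DM at every temperature, and planning with the zero-one reward of SQIL (Reddy et al., 2020). Some restriction on ties is necessary, since otherwise $U=0$ would admit every policy.

**Theorem 4.** *For $S\ge12$, $H\ge4$ and $N\ge1$, there is a two-action instance with*
$$\mathbb E\Big[\inf_{\pi\text{ flow-greedy}}\Gamma(\pi)\Big]\ \ge\ c\min\Big\{H,\ \frac{SH\min\{S,H\}}{N}\Big\}.$$

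The proof is in Appendix C.1.

**Remark 4.** The infimum allows $U$ to be chosen with full knowledge of the expert. For $S\ge H$, the bound is the rate of BC. If also $N=SH$, it is $\Omega(H)$, while Theorem 2 gives $O(\sqrt H)$ for the softmax policy. Theorem 4 concerns the occupancy gap, whereas Theorems 1 and 3 use a reward fixed in advance.

### 4.3 Transition-Discriminative MDPs

Let $\mathcal S^{\rm E}_1$ be the support of $\rho$. Let $\mathcal S^{\rm E}_{h+1}$ consist of the states that the expert action can reach from some state in layer $h$. Xu et al. (2026a) call an MDP *transition-discriminative* if, for all $h<H$ and $s'\in\mathcal S^{\rm E}_{h+1}$:

1. $P(s'|s,\pi^{\rm E}(s))>P(s'|s,a)$ for all $s$ in layer $h$ and $a\ne\pi^{\rm E}(s)$.
2. $P(s'|s,a)\ge P(s'|\tilde s,a)$ for all $a$, all $s\in\mathcal S_h^{\rm E}$ and all $\tilde s\notin\mathcal S_h^{\rm E}$ in layer $h$.

Their Proposition 1 states that, in such MDPs, the expert action has the strictly largest Q-value at every undemonstrated state before the last step.

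**Proposition 2.** *For every $\alpha>0$ there is a transition-discriminative MDP with $H=4$ and two actions such that, for $N=1$, almost surely some undemonstrated initial state has a strictly larger Q-value for the non-expert action.*

The proof is in Appendix C.2.

**Remark 5.** The induction of Xu et al. (2026a) uses the claim that states in $\mathcal S_h^{\rm E}$ have values at least as large as the other states. Its proof sums the successor values of a state in $\mathcal S_h^{\rm E}$ only over $\mathcal S_{h+1}^{\rm E}$. This is valid for the expert action but not for the other actions, which also contribute to the soft value.

## 5 Related Work

**Rates for Imitation Learning.** Rajaraman et al. (2020, 2021) established the rate of BC and studied the known-transition setting. Xu et al. (2026b) proved that $H\sqrt{S/N}$ is tight for total variation AIL. Swamy et al. (2022) showed that empirical moment matching can take non-expert actions to fit sampling noise, which is the idea behind our Step I. These AIL lower bounds concern the matching policy itself and are linear in $H$. We obtain a further factor of $H$ by controlling the dual solution along the whole horizon. Foster et al. (2024) and Viano et al. (2026) study when expert interaction helps under function approximation, which is a separate question.

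**Changing a Policy After Training.** The closest result in spirit is due to Geiger and Straehle (2022). They show that a safety layer added only at test time can turn a linear imitation error into a quadratic one. Our modification uses only the learner's own Q-values, and we give finite-sample rates for the exact optimizer. Simchowitz et al. (2025) prove lower bounds for smooth deterministic imitators in continuous control. By Remark 2, the tabular phenomenon here has a different cause.

**Recovering a Policy from Dual Variables.** In constrained and convex MDPs, a policy that is optimal for the optimal dual reward need not solve the primal problem (Calvo-Fullana et al., 2021; Zahavy et al., 2021). This qualitative fact underlies our results, and we quantify it for imitation of a deterministic expert. The instance in Theorem 4 adapts the four-state MDP of Rajaraman et al. (2021). Theorem 2 uses the standard estimation and coupling arguments.

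## 6 Conclusion

The guarantee of Dual Q-DM belongs to its softmax policy at the training temperature. In the worst case it tolerates a relative sharpening of only about $1/H$, and the greedy policy has a worse rate than BC. Our results concern exact tabular solutions. They leave open how large the effect is for penalized neural implementations on standard benchmarks.

## References

- Calvo-Fullana, M., Paternain, S., Chamon, L., and Ribeiro, A. (2021). State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. arXiv:2102.11941.
- Foster, D., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Geiger, P., and Straehle, C.-N. (2022). Fail-safe adversarial generative imitation learning. arXiv:2203.01696.
- Haarnoja, T., Zhou, A., Abbeel, P., and Levine, S. (2018). Soft actor-critic. ICML.
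- Ho, J., and Ermon, S. (2016). Generative adversarial imitation learning. NeurIPS.
- Rajaraman, N., Yang, L., Jiao, J., and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Rajaraman, N., Han, Y., Yang, L., Ramchandran, K., and Jiao, J. (2021). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
- Reddy, S., Dragan, A., and Levine, S. (2020). SQIL: Imitation learning via reinforcement learning with sparse rewards. ICLR.
- Ross, S., and Bagnell, J. A. (2010). Efficient reductions for imitation learning. AISTATS.
- Simchowitz, M., Pfrommer, D., and Jadbabaie, A. (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- Swamy, G., et al. (2022). Minimax optimal online imitation learning via replay estimation. arXiv:2205.15397.
- Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P., and Foster, D. (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
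- Xu, T., Wang, C., Zhai, X., Li, Z., Li, Y.-C., and Yu, Y. (2026a). Non-adversarial imitation learning provably free of compounding errors: The value flow mechanism. arXiv:2603.22713.
- Xu, T., Li, Z., Yu, Y., and Luo, Z.-Q. (2026b). Understanding adversarial imitation learning in small sample regime: A stage-coupled analysis. IEEE TPAMI; arXiv:2208.01899.
- Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. (2021). Reward is enough for convex MDPs. NeurIPS.

## Appendix A. The Hard Instance

### A.1 Optimality Conditions

The following gradient argument also appears in the proof of Lemma 1 of Xu et al. (2026a).

**Lemma 1.** *If $d(s,a)<\hat d(s,a)$, then $r(s,a)=1$. If $d(s,a)>\hat d(s,a)$, then $r(s,a)=0$. In particular, $r=0$ at undemonstrated pairs.*

*Proof.* By backward recursion, $Q\mapsto r$ is a bijection from the feasible set of (1) onto the box of rewards in $[0,1]$. Differentiating the soft Bellman recursion gives $\partial\,\mathbb E_\rho V/\partial r(s,a)=d(s,a)$. The gradient of the objective is therefore $\hat d-d$, and the first two claims are the first-order conditions on a box. The last claim follows because $\pi_1$ has full support, so $d>0$. ∎

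### A.2 Construction

Set
$$k=\lfloor(S-4)/2\rfloor,\qquad m=\tfrac1{50}\sqrt{k/N},\qquad \zeta=1/N.$$
For $S\ge10$ we have $k\ge3$ and $S/4\le k\le S/2$, so $m=\Theta(\varepsilon)$. The instance has a real parameter $M$ and an integer parameter $J$. Throughout this appendix we assume
$$24m\le M\le10^{-4},\qquad 1\le J\le H/200,\qquad \alpha\le\min\{1,H/(20\log N)\}. \tag{2}$$
These conditions imply $\zeta=2500m^2/k\le m/100$. Put
$$\theta=\frac{m}{4096M},\qquad \omega=\frac{4m}{M}\le\frac16.$$

The actions are $0$ and $1$, and the expert always plays $0$. State labels are reused across layers. The initial state is $B$ with probability $M$ and $G$ otherwise. From layer 2 on there is a sink $\bot$, absorbing under both actions.

The MDP begins with $J$ blocks of the following form, where $i\in[k]$. Unless the table says otherwise, action 0 keeps the label and action 1 leads to $\bot$.

| Layer | States other than $\bot$ | Action 0 | Action 1 |
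|---|---|---|---|
| 1 | $G,B$ | $G\to x_i$ w.p. $m/k$ each, else $G$ | |
| 2 | $G,x_i,B$ | $G\to$ uniform on the $2k$ states $u_i,v_i$; $x_i\to u_i$; $B\to y$ w.p. $\theta$, else $B$ | $x_i\to v_i$ or $y$, w.p. $1/2$ each |
| 3 | $u_i,v_i,y,B$ | $y\to y'$ | $y\to z$ |
| 4 | $u_i,v_i,y',z,B$ | $y'\to B$; $z\to B$ | $z\to B$ |
| 5 | $u_i,v_i,B$ | | |
| 6 | $u_i,v_i,B$ | $u_i\to G$; $v_i\to G$ | |
| 7 | $G,B$ | | $B\to G$ |
| 8–27 | $G,B$ | | |

State $B$ in layer 7 is the *gate*, and layers 8–27 are the *rest layers*. The rest layers of block $J$ are extended up to step $\lfloor H/4\rfloor$, so that block has $K\ge H/10$ of them. At that step, action 0 takes both $G$ and $B$ to a state $T$, which is absorbing under both actions. Every layer has at most $2k+4\le S$ states.

A state other than $\bot$ is *guarded* if its action 1 leads to $\bot$. The *$G$ side* consists of $G,x_i,u_i,v_i$, and the *$B$ side* consists of $B,y,y',z$. By Lemma 1, $r(s,1)=0$ everywhere, so we write $r(s)$ for $r(s,0)$.

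Let $\hat b$ be the fraction of demonstrations that start at $B$, and let $\hat g=1-\hat b$. The expert never changes sides, so these are also the empirical masses of $B$ and $G$ in every rest layer. By Chebyshev's inequality, the event
$$\mathcal E=\{|\hat b-M|\le m\}$$
has probability at least $1-M/(Nm^2)\ge3/4$.

### A.3 Guarded States

**Lemma 2.** *Let $\lambda=e^{-H/(5\alpha)}$. Then $H\lambda\le\zeta$. At every guarded state, $\pi_\beta(1|s)\le\lambda$ for all $\beta\ge1$, and*
$$0\le V(s)-r(s)-\mathbb E[V(s')\mid s,0]\le\alpha\lambda.$$
*In particular, $\pi_\beta$ reaches $\bot$ with probability at most $\zeta$.*

*Proof.* By (2), $H\lambda\le He^{-H/10}e^{-H/(10\alpha)}\le1/N$.

The value of $\bot$ at step $h$ is $(H-h+1)\alpha\log2$. For $s$ at step $h$, let $W(s)$ be $V(s)$ minus this quantity. Since $d(T,0)<1=\hat d(T,0)$, Lemma 1 gives $r(T)=1$. Each layer containing $T$ thus adds $\alpha\log\frac{1+e^{1/\alpha}}2\ge\frac12$ to $W(T)$. So $W\ge3H/8$ at the first copy of $T$.

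In earlier layers, $V(s)\ge\mathbb E[V(s')\mid s,0]$, and action 0 never leads from a non-sink state to $\bot$. The minimum of $W$ over non-sink states therefore drops by at most $\log2$ per layer going backward. It stays above $3H/8-(H/4)\log2\ge H/5$. Hence $Q(s,0)-Q(s,1)\ge H/5$ at guarded states, which gives both claims. ∎

### A.4 The Gates

For the softmax policy in block $j$, define:

- $p_j=Q(\text{gate},0)-Q(\text{gate},1)$, and the odds of leaving, $o_j=e^{-p_j/\alpha}$;
- $b_j=d(\text{gate},0)$, with $b_0=M$;
- $\gamma_j=d(G,0)$ in layer 1, and $f_j=\frac1k\sum_i\pi_1(1|x_i)$.

The inflow to the $B$ side is $I_j=\gamma_jmf_j/2\le m/2$. The outflow through the gate is $O_j=o_jb_j$. Conservation of mass gives
$$b_j=b_{j-1}+I_j-O_j-\ell_j,\qquad \ell_j\ge0,\quad\sum_j\ell_j\le\zeta, \tag{3}$$
where $\ell_j$ is the mass lost from the $B$ side to $\bot$ since the previous gate. In the rest layers of block $j$ and in layer 1 of block $j+1$,
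$$b_j-\zeta\le d(B,0)\le b_j,\qquad 1-b_j-\zeta\le d(G,0)\le1-b_j. \tag{4}$$
Call block $j$ *low* if $b_j<\hat b-\zeta$, and *high* if $b_j>\hat b+\zeta$.

**Lemma 3.**

*(a) If block $j<J$ is low, then $p_j\ge4+\min\{p_{j+1},2/m\}$. If block $J$ is low, then $o_J\le\zeta$.*

*(b) If block $j$ is high and $o_j<1$, then $j<J$ and $o_{j+1}\le o_j/10$.*

*(c) If $p_j\ge2/m$, then $f_j\ge1/2$.*

*Proof.* At every state, $V(s)-\max_a\mathbb E[V(s')\mid s,a]\in[0,2]$. At guarded states the maximum is attained by action 0, by the proof of Lemma 2.

Fix a block. Let $U$ be the value of $G$ in its first rest layer, and let $p^+=\max\{p,0\}$ for its gate. Working backward from layer 7 gives the following ranges.

| States | Range of $V$ |
|---|---|
| $G$ in layer 7 | $U+[0,2]$ |
| gate | $U+p^++[0,2]$ |
| $u_i,v_i$ in layer 3 | $U+[0,10]$ |
| $y,B$ in layer 3 | $U+p^++[0,10]$ |
| $x_i$ | $U+p^+/2+[0,12]$ |
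| $G$ in layer 1 | $U+mp^+/2+[0,14]$ |
| $B$ in layer 1 | $U+p^++[0,14]$ |

Thus $Q(x_i,1)-Q(x_i,0)\ge p^+/2-11$, which proves (c).

By (4) and Lemma 1, $(r(B),r(G))=(1,0)$ in every rest layer of a low block. In a high block this pair equals $(0,1)$. Now $p_j$ is the reward at the gate plus $V(B)-V(G)$ in the first rest layer. Expand this difference through the rest layers using Lemma 2. The error terms total at most 1. For $j<J$, the last two rows of the table give
$$\text{low: }\ p_j\ge20-1-14+(1-m/2)p_{j+1}^+,\qquad \text{high: }\ p_j\le1-20+1+14+p_{j+1}^+.$$
The first bound implies (a), because $(1-m/2)p^+\ge\min\{p,2/m\}-1$. The second gives $o_j\ge e^{4/\alpha}\min\{1,o_{j+1}\}\ge10\min\{1,o_{j+1}\}$, which implies (b).

For $j=J$, both sides lead to $T$. If the block is low, then $p_J\ge K-1\ge H/20$, so $o_J\le\zeta$. If it is high, then $p_J\le2-K<0$, so $o_J>1$. ∎

The next lemma shows that value flow keeps the $B$ side balanced at every time.

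**Lemma 4.** *On $\mathcal E$, for all $j$,*
$$\hat b-2m\le b_j\le\hat b+m,\qquad \gamma_j\ge\tfrac12,\qquad O_j\le4m,\qquad o_j\le\omega.$$

*Proof.* **Upper bound on $b_j$.** Suppose $j$ is the first index with $b_j>\hat b+m$. Then $j\ge1$ and $b_j>b_{j-1}$. By (3), $o_jb_j<m/2$, so $o_j<1$. Block $j$ is high.

Suppose that blocks $j,\dots,i$ are high and that $o_t\le10^{-(t-j)}o_j$ for $j\le t\le i$. Lemma 3(b) gives $i<J$ and $o_{i+1}\le o_i/10$. By (3),
$$b_{i+1}\ge b_j\prod_{t=j+1}^{i+1}(1+o_t)^{-1}-\zeta\ge b_j-\frac{o_jb_j}9-\zeta>\hat b+\zeta.$$
So block $i+1$ is high as well. The induction never terminates, which contradicts $J<\infty$. Hence $b_j\le\hat b+m$ for all $j$, and (4) gives $\gamma_j\ge1/2$.

**Lower bound on $b_j$.** Only low blocks need to be considered. Let $j_0+1,\dots,j_1-1$ be a maximal run of them. Then $b_{j_0}\ge\hat b-m$, including when $j_0=0$. Put $\bar o=m/(2(\hat b-\zeta))$.

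If $j_1\le J$, then $b_{j_1}\ge\hat b-\zeta>b_{j_1-1}$, so (3) gives $o_{j_1}\le\bar o$. If $j_1=J+1$, then $o_J\le\zeta\le\bar o/10$. In both cases, backward induction with Lemma 3(a) shows that each block $i$ of the run satisfies
$$o_i\le10^{-(j_1-i)}\bar o\qquad\text{or}\qquad p_i\ge2/m.$$
In the first case, $O_i\le10^{-(j_1-i)}m/2$, because the block is low. In the second, Lemma 3(c) gives $I_i\ge m/8\ge e^{-2/m}\ge O_i$. Summing (3) shows that, throughout the run,
$$b_i\ge b_{j_0}-m/18-\zeta\ge\hat b-2m.$$

Finally, $O_j\le b_{j-1}-b_j+m/2\le3.5m$ and $b_j\ge M-3m\ge7M/8$. Hence $o_j\le4m/M$. ∎

### A.5 Sampling Noise

Call index $i$ *noisy* in block $j$ if
$$\hat d(u_i,0)<\frac{\hat g(1-4m)}{2k}\qquad\text{and}\qquad\hat d(v_i,0)>\frac{\hat g(1+4m)}{2k}.$$
These empirical masses are the same in layers 3–6. Let $F_j$ be the fraction of noisy indices. Call block $j$ *active* if $F_j\ge1/32$ and $\hat d(y,0)\le m/1024$. Both definitions depend only on the demonstrations.

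**Lemma 5.** *Condition on the initial states of the demonstrations, and suppose $\mathcal E$ holds. The data in different blocks are independent, $\mathbb EF_j\ge1/16$, and each block is active with probability at least $1/64$.*

*Proof.* Each demonstration starts every block at its initial label, which gives independence.

Let $n=N\hat g\ge3N/4$. The counts at $u_i$ and $v_i$ are binomial with $n$ trials and success probabilities $(1+m)/(2k)$ and $(1-m)/(2k)$. Each has standard deviation $\sigma\ge\frac12\sqrt{n/k}\ge5$. Each threshold lies $5mn/(2k)\le\sigma/10$ from the corresponding mean. By the Berry–Esseen theorem, the distribution function of a standardized binomial differs from the normal one, $\Phi$, by at most $1/\sigma$. Each of the two events therefore has probability at least $\Phi(-0.1)-1/5>1/4$.

Given the count at $u_i$, the count at $v_i$ is binomial and stochastically decreasing in it. The two events are thus positively correlated, and $\mathbb EF_j\ge1/16$. Since $F_j\le1$, we get $\Pr(F_j\ge1/32)\ge1/32$.

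The mass $\hat d(y,0)$ depends only on demonstrations on the $B$ side, so it is independent of $F_j$. Its mean is $\theta\hat b\le2\theta M=m/2048$. Markov's inequality finishes the proof. ∎

**Lemma 6.** *On $\mathcal E$, every noisy index satisfies $Q(x_i,1)>Q(x_i,0)$, and every active block satisfies $Q(y,1)>Q(y,0)$.*

*Proof.* Lemma 4 and (4) give $\hat g-m-\zeta\le\gamma_j\le\hat g+2m$. In layers 3–6,
$$d(u_i,0)\ge\frac{\gamma_j(1-m)(1-\zeta)}{2k}\ge\frac{\hat g(1-4m)}{2k},\qquad d(v_i,0)\le\frac{\gamma_j}{2k}\le\frac{\hat g(1+4m)}{2k}.$$
For a noisy index, Lemma 1 therefore gives $r(u_i)=0$ and $r(v_i)=1$ in all four layers.

Let $V_G$ be the value of $G$ in layer 7. In layer 3 we have $V(u_i)\le V_G+4\lambda$ and $V(v_i)\ge V_G+4$. Also $V(y)\ge Q(\text{gate},1)\ge V_G-1-\lambda$. Hence
$$Q(x_i,1)-Q(x_i,0)\ge\frac{4-1-\lambda}2-1-4\lambda>0.$$

In an active block it follows that $f_j\ge1/64$, so $d(y)\ge I_j\ge m/256$. Suppose $Q(y,0)\ge Q(y,1)$. Then $d(y,0)$ and $d(y',0)$ are both at least $(1-\lambda)m/512$, which exceeds their common empirical mass. So $r(y)=r(y')=0$.

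Let $V_B$ be the value of $B$ in layer 5. Since $y'$ is guarded, $Q(y,0)\le V_B+\alpha\lambda$. Since $z$ is undemonstrated and both its actions lead to $B$, we have $Q(y,1)=V_B+\alpha\log2$. This contradicts $Q(y,0)\ge Q(y,1)$. ∎

## Appendix B. Omitted Proofs in Section 3

### B.1 Proof of Theorem 1

Use the instance of Appendix A with $M=24mH^{1/\beta}$ and $J=\lfloor H/200\rfloor$. The hypotheses imply (2). Set $r^\star(s,a)=\mathbb 1\{a=0\}$. The expert is then uniquely optimal, and the gap of a policy is the expected number of times it plays action 1. Assume $\mathcal E$.

Here $\omega=H^{-1/\beta}/6$. By Lemma 4, for finite $\beta$ the policy $\pi_\beta$ plays action 1 at a gate with probability at most $\omega^\beta\le1/(6H)$. For $\beta=\infty$ it never does so.

Let $\pi^\circ$ play action 0 at all gates and guarded states, and follow $\pi_\beta$ elsewhere. Every trajectory of $\pi^\circ$ is at least $1-\zeta-1/6\ge1/2$ times as likely under $\pi_\beta$. So the gap of $\pi_\beta$ is at least half that of $\pi^\circ$.

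Under $\pi^\circ$, a trajectory on the $B$ side stays there until the blocks end. By Lemma 6, in each active block:

- a trajectory starting at $G$ crosses to the $B$ side with probability at least $m/128$;
- a trajectory starting at $B$ reaches $y$ and plays action 1 with probability at least $\theta/2$.

Let $Z_j$ be the number of active blocks before block $j$. Then
$$V^{\pi^{\rm E}}-V^{\pi_\beta}\ge\frac\theta4\sum_{j=1}^J\mathbb 1\{j\text{ is active}\}\Big(1-(1-m/128)^{Z_j}\Big).$$
The right side does not depend on $\alpha$ or on the choice of $Q$. The gap is nonnegative outside $\mathcal E$, so Lemma 5 yields
$$\mathbb E\big[V^{\pi^{\rm E}}-V^{\pi_\beta}\big]\ge\frac34\cdot\frac{\theta}{256}\sum_{j=1}^J\Big(1-(1-m/8192)^{j-1}\Big)\gtrsim\theta J\min\{1,Jm\}.$$
Substituting $\theta=\Theta(H^{-1/\beta})$, $J=\Theta(H)$ and $m=\Theta(\varepsilon)$ proves the theorem. ∎

### B.2 Proof of Proposition 1

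The expert always plays 0, and $r^\star(s,a)=\mathbb 1\{a=0\}$. Concatenate $\lfloor H/5\rfloor$ copies of the following five-layer block, and pad with single-state layers.

- Layer 1 has one state. Both actions lead to $x$ with probability $1/500$ and to $w$ otherwise.
- At $x$, actions 0 and 1 lead to $u$ and $v$, respectively. At $w$, they lead to $v$ and $u$, respectively.
- States $u$ and $v$ persist through layers 3–5 under both actions, and then merge.

Each of layers 3–5 contributes $\chi(r(s,0))$ to the value, where $\chi(t)=\alpha\log(1+e^{t/\alpha})$. This function is increasing, with $1/2\le\chi(1)-\chi(0)\le1$. So the two Q-values differ by at most 4 at $x$ and at $w$. For $\alpha\ge1$, each action there has softmax probability at least $1/(1+e^4)>1/60$. It follows that $d(u,0)\ge1/120$ and $d(v,0)\le59/60$ in layers 3–5.

By Markov's inequality, $\hat d(u,0)\le1/250$ with probability at least $1/2$. On this event, Lemma 1 gives $r(u,0)=0$ and $r(v,0)=1$ in all three layers. Then $Q(x,1)-Q(x,0)\ge3/2-1>0$, so the greedy policy errs at $x$. Each block therefore contributes at least $1/1000$ to the expected gap. ∎

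### B.3 Proof of Theorem 2

Let $\tau=\Gamma(\pi_1)/H$ and $X=\sum_hD_{\rm TV}(\hat d_h,d_h^{\pi^{\rm E}})$. Each expert distribution has at most $S$ atoms, so Cauchy–Schwarz gives $\mathbb EX\le H\varepsilon/2$.

Write $\mathcal H(s)$ for the entropy of $\pi_1(\cdot|s)$, and let $\eta(s)=1-\pi_1(\pi^{\rm E}(s)|s)$. Sums over $s$ below run over all layers. The expert puts no mass on non-expert actions, so $\sum_sd(s)\eta(s)\le H\tau$.

**The softmax policy.** Lemma 1 gives $\sum_hD_{\rm TV}(\hat d_h,d_h)=\langle r,\hat d-d\rangle$. Since $\pi_1$ is soft-optimal for $r$,
$$\langle r,d\rangle+\alpha\sum_sd(s)\mathcal H(s)\ge\langle r,d^{\pi^{\rm E}}\rangle.$$
Together with the triangle inequality, these give $H\tau\le2X+\alpha\sum_sd(s)\mathcal H(s)$. By the Gibbs variational formula,
$$\alpha\mathcal H(s)-\eta(s)/2\le\alpha\log\big(1+(A-1)e^{-1/(2\alpha)}\big)\le\alpha/N.$$
Thus $H\tau\le2X+H\tau/2+H\alpha/N$, and $\mathbb E\tau\le2\varepsilon+2\alpha/N\le3\varepsilon$.

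**Sharpening.** Let $\delta(s)=D_{\rm TV}(\pi_\beta(\cdot|s),\pi_1(\cdot|s))$. Coupling the two policies until their actions first differ gives
$$\Gamma(\pi_\beta)\le H\tau+H\sum_sd(s)\delta(s).$$

If $\eta(s)<1/2$, the expert action is the unique mode. Sharpening then increases its probability, so $\delta(s)\le\eta(s)$. Hence $\delta(s)\le2\eta(s)$ at every state, and the last term has expectation at most $6H^2\varepsilon$.

For finite $\beta$ we also have $\pi_\beta(a|s)\ge\pi_1(a|s)^\beta$. Therefore
$$\delta(s)\le\sum_a\pi_1(a|s)\big(1-\pi_1(a|s)^{\beta-1}\big)\le(\beta-1)\mathcal H(s)\le(\beta-1)\,\eta(s)\log\frac{eA}{\eta(s)}.$$
The function $t\log(eA/t)$ is concave and increasing on $[0,1]$, and $3\varepsilon\le1$. By Jensen's inequality, the last term also has expectation at most $3(\beta-1)H^2\varepsilon\log(A/\varepsilon)$. Taking the smaller bound proves the theorem. ∎

### B.4 Proof of Theorem 3

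Use the instance of Appendix A with $M=10^{-4}$ and $J=\lfloor\min\{H/200,10^{-4}/\omega\}\rfloor$. Let $\kappa=\omega^{\beta-1}$, with $\kappa=0$ for $\beta=\infty$. Since $\omega=\Theta(\varepsilon)$, for large $C$ the hypotheses imply (2) and
$$1-\kappa\gtrsim\varphi_\beta,\qquad(1-\kappa)J\ge10^4,\qquad Jm\gtrsim\min\{H\varepsilon,1\}.$$
Let $r^\star=1$ at $G$ in the $K$ rest layers of block $J$, and $r^\star=0$ elsewhere.

Assume $\mathcal E$ and $\sum_jF_j\ge J/32$. By Lemma 5 and Chebyshev's inequality, both hold with probability at least $\frac34(1-256/J)\ge\frac12$.

Let $b'_j,f'_j,\ell'_j$ be the analogues of $b_j,f_j,\ell_j$ for $\pi_\beta$. Its gate odds are $o_j^\beta\le\kappa o_j$, read as 0 when $\beta=\infty$. The imitation gap is at least $K(b'_J-M)$, so it suffices to bound $b'_J$ from below.

**The inflow.** Let $q=\pi_1(1|x_i)$ and $q'=\pi_\beta(1|x_i)$. We claim that
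$$q'-\kappa q\ge(1-\kappa)\big(\tfrac12\mathbb 1\{i\text{ is noisy}\}-\omega\big). \tag{5}$$
For a noisy index, Lemma 6 gives $q'\ge q>1/2$, and (5) follows. For the other indices, (5) is trivial when $\beta=\infty$. For finite $\beta$, use $q'\ge q^\beta$. If $q\ge\omega$, then $q^\beta\ge\kappa q$. Otherwise $q=\omega^t$ with $t>1$, and
$$\kappa q-q^\beta\le\omega^t(1-\kappa^t)\le t\omega^t(1-\kappa)\le\omega(1-\kappa),$$
because $\omega\le1/e$. This proves (5). Averaging over $i$ gives
$$f'_j-f_j\ge(1-\kappa)(F_j/2-\omega-f_j). \tag{6}$$

**The accumulated imbalance.** Let $\Delta_j=b'_j-b_j$, so $\Delta_0=0$. The bounds (4) also hold for $\pi_\beta$ with $b'_j$ in place of $b_j$. Its inflow in block $j$ is therefore at least $(\gamma_j-\Delta_{j-1}-\zeta)mf'_j/2$. Subtract (3) from its analogue for $\pi_\beta$, and use (6) and $\gamma_j\in[1/2,1]$. This gives
$$(1+o_j^\beta)\Delta_j\ge(1-mf'_j/2)\Delta_{j-1}+(1-\kappa)w_j-\zeta m-\ell'_j,$$
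where
$$w_j=mF_j/8-m\omega+O_j-I_j.$$
Lemma 4 gives $|w_j|\le5m$. With (3), it also gives $\sum_j(O_j-I_j)\ge b_0-b_J-\zeta\ge-3m$.

Unrolling the recursion multiplies each additive term by a weight in $[1-2J\omega,1]$. Since $J\omega\le10^{-4}$ and $J\ge10^4$,
$$\Delta_J\ge(1-\kappa)m\Big(\frac J{256}-J\omega-3-10J^2\omega\Big)-2\zeta\ge\frac{(1-\kappa)Jm}{500}-2\zeta.$$
Since $b_J\ge M-3m$ and $(1-\kappa)J\ge10^4$, we obtain $b'_J-M\ge(1-\kappa)Jm/1000$. Multiplying by $K\ge H/10$ proves the theorem. ∎

## Appendix C. Omitted Proofs in Section 4

### C.1 Proof of Theorem 4

In this proof, set
$$J=\lfloor\min\{S,H\}/4\rfloor,\qquad k=4\lfloor S/12\rfloor,\qquad\mu=\min\Big\{\frac1{2J},\frac k{16N}\Big\}.$$
The process starts at a state $G$. At each step $j\le J$, both actions at $G$ lead to each of $k$ new states with probability $\mu/k$, and to $G$ otherwise. Call these $k$ states *group $j$*. After step $J$, state $G$ is absorbing.

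At every state of group $j$, action 0 leads to an absorbing state $L_j$, and action 1 leads to an absorbing state $R_j$. The expert plays 0 at exactly a quarter of each group and 1 at the rest. Every layer has at most $1+k+2J\le S$ states.

Under every policy, group $j$ has probability $\mu(1-\mu)^{j-1}\ge\mu/2$, spread evenly over its states. Each of these states is demonstrated with probability at most $N\mu/k\le1/16$. By Markov's inequality, with probability at least $1/2$ no more than an eighth of the group is demonstrated.

Consider such a group. Its states have identical transitions. A flow-greedy policy therefore plays action 0 with a common probability $q\in\{0,\frac12,1\}$ at all its undemonstrated states. The fraction of the group's mass sent to $L_j$ is within $1/8$ of $q$, so it differs from the expert's $1/4$ by at least $1/8$.

The pair $L_j,R_j$ thus contributes at least $\mu/16$ to the total variation distance at every step $h\ge J+2$. There are at least $H/2$ such steps. The bound holds for all flow-greedy policies simultaneously, so
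$$\mathbb E\Big[\inf_\pi\Gamma(\pi)\Big]\ge\frac H2\cdot\frac J2\cdot\frac\mu{16}\gtrsim\min\Big\{H,\frac{SH\min\{S,H\}}N\Big\}.\qquad∎$$

### C.2 Proof of Proposition 2

Let $k$ be an integer, chosen below. The expert always plays 0. There are two equally likely initial states, and the transitions are as follows.

| Layer | State | Action 0 | Action 1 |
|---|---|---|---|
| 1 | either initial state | uniform on $g_2^1,\dots,g_2^k$ | $c_2$ |
| 2 | $g_2^i$ | $g_3$ | $b_3$ |
| 2 | $c_2$ | $g_3$ | $c_3$ |
| 3 | $g_3$, $c_3$ | $g_4$ | $g_4$ or $b_4$, w.p. $1/2$ each |
| 3 | $b_3$ | $g_4$ | $b_4$ |

The sets $\mathcal S_h^{\rm E}$ consist of the initial states and the states labeled $g$. Condition 1 of Section 4.3 reads $1/k>0$ in layer 1, $1>0$ in layer 2, and $1>1/2$ or $1>0$ in layer 3. Condition 2 is vacuous in layer 1. Elsewhere it holds with equality, except for $P(g_4|g_3,1)=1/2>0=P(g_4|b_3,1)$. So the MDP is transition-discriminative.

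The single demonstration visits $g_3$ and $g_4$, and Lemma 1 gives $r(g_3,0)=r(g_4,0)=1$. All undemonstrated pairs have reward 0. The values in layers 3 and 4 therefore do not depend on $k$. They satisfy $V(g_4)>V(b_4)$, and hence $V(c_3)>V(b_3)$.

For every undemonstrated $g_2^i$, it follows that
$$V(c_2)-V(g_2^i)=\alpha\log\frac{e^{V(g_3)/\alpha}+e^{V(c_3)/\alpha}}{e^{V(g_3)/\alpha}+e^{V(b_3)/\alpha}}=:\delta>0,$$
and $\delta$ does not depend on $k$. The value of the one demonstrated state $g_2^i$ exceeds that of the others by at most 1. At the undemonstrated initial state $s$, both rewards vanish, so
$$Q(s,1)-Q(s,0)\ge\delta-1/k.$$
This is positive for $k>1/\delta$. At the default temperature $\alpha=1$ we have $\delta>0.038$, so $k=30$ suffices. ∎
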